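\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\boldsymbol X}

\title{Sharp bounds for the maximum likelihood estimator\\ under $m$-dependence alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood of an $m$-dependent sequence need not factorise as that of a Markov chain. We ask what $m$-dependence by itself guarantees for the Maximum Likelihood Estimator (MLE) when the observations are stationary and take $q$ values. Maximising over all $m$-dependent laws inflates the log-likelihood by order at most $n/\log n$, and in every model the MLE is consistent at rate $(\log n)^{-1/2}$ in a Wasserstein distance between processes. Both orders are attained, the second in a smooth model with one parameter, and the constant in the first is determined asymptotically as $q^m\to\infty$. Binary $1$-dependent sequences form the only exception: there the inflation is $O(n^{1/2})$ and the error is $O(n^{-1/4})$.
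\end{abstract}

{\it Key words}: Maximum likelihood estimator; $m$-dependence; likelihood ratio; minimax regret; Ornstein distance

\section{Introduction}

Explicit Wasserstein bounds for the MLE from $m$-dependent observations were given by \cite{A17}, following the treatment of independent observations by \cite{AR17}. The likelihood in \cite{A17} has the form
\begin{equation}\label{markov}
f(x_1;\theta)\prod_{i=2}^n f(x_i\mid x_{i-1},\ldots,x_{\max\{i-m,1\}};\theta).
\end{equation}
This is a Markov property, and it does not follow from $m$-dependence. For instance, the overlapping normal sums in Section 3 of that paper have correlations $1/(k+1)$ and $0$ at lags one and two, whereas a Gaussian Markov chain would have $1/(k+1)^2$ at lag two. For observations with finitely many values, \eqref{markov} confines every model to a family of fixed dimension, which prevents the MLE from fitting the noise in the sample. It is natural to ask how much of this protection is supplied by $m$-dependence alone.

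We show that it supplies consistency in every model, with no regularity conditions, but in general only at the rate $(\log n)^{-1/2}$. The reason is that a stationary $m$-dependent law can be tailored to a sample of independent uniform letters so as to raise its log-likelihood by order $n/\log n$, and by no more. This is already possible for three letters with $m=1$, and for two letters with $m=2$. It is impossible for two letters with $m=1$.

The closest earlier results known to us come from information theory. Stationary ergodic laws admit no universal redundancy rate \citep{S93}, while for renewal processes the redundancy has order $\sqrt n$ \citep{CS96}. \cite{SKLV18} showed that a Markov approximation of order $\ell$ loses $O(1/\ell)$ per observation if the mutual information between past and future is bounded, as it is here. An upper bound of order $n/\log n$ is therefore to be expected. Such a bound can be far from the truth, as it is for hidden Markov models \citep{HJW24}, and our main task is the matching lower bound under the exact constraints of $m$-dependence. Rates for estimating a process in the distance used below were obtained by \cite{CT10}, for empirical Markov chains and under positivity and continuity conditions on the conditional probabilities. No such conditions are imposed here.

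We now fix the notation. Let $q\ge2$, $m\ge1$ and $A=\{0,\ldots,q-1\}$. For a stationary law $P$ and a word $x\in A^t$, write $P(x)=P((X_1,\ldots,X_t)=x)$, with $P(\emptyset)=1$. The class $\M$ of stationary $m$-dependent laws is defined by
\begin{equation}\label{mdep}
\sum_{w\in A^m}P(uwv)=P(u)P(v)\qquad\text{for all words }u,v.
\end{equation}
It contains the law $U$ of independent uniform letters. For a sample $\X=(X_1,\ldots,X_n)$ with true law $P_0\in\M$, put
\[
\Lambda_n=\log\sup_{P\in\M}\frac{P(\X)}{P_0(\X)},\qquad R_n=\log\sum_{x\in A^n}\sup_{P\in\M}P(x).
\]
The number $R_n$ is the minimax regret of \cite{Sh87}. Markov's inequality gives $P_0(\Lambda_n>R_n+t)\le e^{-t}$, and $R_n=\log\E e^{\Lambda_n}$ when $P_0=U$.

Let $\rho$ denote the Hamming distance between words, and $d_W$ the Wasserstein distance that it induces between laws on words. Errors are measured in Ornstein's distance
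\[
\bar d(P,Q)=\lim_{N\to\infty}N^{-1}d_W\big(P_{\{1,\ldots,N\}},Q_{\{1,\ldots,N\}}\big),
\]
where $P_J$ is the marginal of $P$ on the coordinates in $J$; see \cite{S96}. In particular, $|P(x)-Q(x)|\le t\,\bar d(P,Q)$ for $x\in A^t$.

Our constants involve the positive root $\lambda=\lambda(q,m)$ of
\[
(q-1)(\lambda^{-1}+\cdots+\lambda^{-m})=1.
\]
It increases with $m$, equals $q-1$ for $m=1$, and is the golden ratio for $q=m=2$. Thus $\lambda=1$ if $(q,m)=(2,1)$, and $\sqrt q<\lambda<q$ otherwise. Let $\mathcal C_T$ be the set of words of length $T$ that begin and end with a non-zero letter and have no $m$ consecutive zeros. For $T>m$ we have $|\mathcal C_T|=(q-1)\sum_{j=1}^m|\mathcal C_{T-j}|$, so $|\mathcal C_T|\asymp\lambda^T$. Throughout, $C$ denotes a constant that depends only on $q$ and $m$ and may change between occurrences.

The following concentration inequality is of a standard type; compare \cite{M98}.

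\begin{Lemma}\label{conc}
If $P\in\M$ and $f:A^n\to\mathbb R$ is $1$-Lipschitz for $\rho$, then $P(f(\X)-\E f(\X)\ge t)\le\exp\{-t^2/(2mn)\}$ for $t\ge0$.
\end{Lemma}
\begin{proof}
Reveal $\X$ in blocks of $m$ letters, the last possibly shorter. The letters beyond block $j+1$ are independent of the first $j$ blocks. Given the first $j-1$ blocks, the conditional laws under two values of block $j$ can therefore be coupled to differ only on blocks $j$ and $j+1$. The conditional range of the $j$th martingale increment is at most the total length of these two blocks. The squared ranges sum to at most $4mn$, and the Azuma--Hoeffding inequality applies.
\end{proof}

Section \ref{upper} bounds $R_n$ and the error of the MLE in an arbitrary model. Section \ref{lower} constructs the laws that overfit. In Section \ref{example} they are placed in a smooth model for a proportion, whose MLE attains the order of the error bound.

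\section{The general bound}\label{upper}

Define
\[
r_n=\begin{cases} m\,\log q\,\log\lambda\;\dfrac{n}{\log n},&(q,m)\ne(2,1),\\[6pt] \pi\sqrt{2n/3},&(q,m)=(2,1).\end{cases}
\]
The next theorem covers any estimator whose likelihood is at least that of the true law. It thus covers every MLE in every correctly specified model contained in $\M$, including $\M$ itself.

\begin{Theorem}\label{main}
We have $R_n\le(1+o(1))r_n$. If $P_0\in\M$ and $\hat P_n$ is an $\M$-valued function of $\X$ with $\hat P_n(\X)\ge P_0(\X)$, then
\[
P_0\left(\bar d(\hat P_n,P_0)>(1+o(1))\sqrt{8m\,r_n/n}\right)\le 4n^{-2}.
\]
The terms $o(1)$ depend only on $n$, $q$ and $m$. In particular, almost surely $\bar d(\hat P_n,P_0)$ is $O((\log n)^{-1/2})$, and it is $O(n^{-1/4})$ if $(q,m)=(2,1)$.
\end{Theorem}

\begin{proof}
\textbf{Step 1: A linear space of small dimension.} For $J\subset\{1,\ldots,n\}$, let $G=n-|J|$ and let $D$ be the dimension of the linear span of $\{P_J:P\in\M\}$. We choose $J$ so that
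\begin{equation}\label{H}
H:=\log D+G\log q\le(1+o(1))r_n .
\end{equation}
By \eqref{mdep},
\begin{equation}\label{elim}
P(u0^mv)=P(u)P(v)-\sum_{w\in A^m\setminus\{0^m\}}P(uwv),
\end{equation}
and each word on the right has fewer zeros than the word on the left.

Suppose that $(q,m)\ne(2,1)$. There are at most $C\lambda^L$ non-empty words of length at most $L$ without $m$ consecutive zeros. By induction in \eqref{elim}, $P(y)$ for $y\in A^t$, $t\le L$, is a fixed polynomial of degree at most $t$ in the probabilities of these words. Let $J$ consist of $\lfloor n/(L+m)\rfloor$ intervals of length $L$, separated by gaps of length $m$. The corresponding blocks are independent, so each entry of $P_J$ is a fixed polynomial of degree at most $n$ in the same variables. Counting monomials and omitted coordinates gives
\[
\log D\le C\lambda^L\log(n+1),\qquad G\le mn/L+L+m.
\]
The choice $L=\lfloor(\log n-3\log\log n)/\log\lambda\rfloor$ yields \eqref{H}.

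For $(q,m)=(2,1)$ take $J=\{1,\ldots,n\}$. Here \eqref{elim} is the familiar reduction to the probabilities of runs; see \cite{AGKV89}. It writes $P(x)$, $x\in A^n$, as a fixed linear combination of products $\prod_jP(1^{k_j})$ with $k_j\ge0$ and $\sum_j(k_j+1)=n+1$. Hence $D$ is at most the number of partitions of $n+1$, which is at most $\exp\{\pi\sqrt{2(n+1)/3}\}$. Partitions enter the bound of \cite{CS96} in a similar way.

\textbf{Step 2: Domination by $D$ laws.} We use an approximate Auerbach basis, as in \cite{AK08}. Let $\emptyset\ne\mathcal Q\subset\M$. Choose $Q^1,\ldots,Q^{D'}\in\mathcal Q$, $D'\le D$, whose marginals on $J$ form a basis of the span of $\{P_J:P\in\mathcal Q\}$, with absolute determinant at least half the supremum over all such choices. By Cramer's rule, the coefficients of each $P_J$, $P\in\mathcal Q$, in this basis lie in $[-2,2]$. Thus
\begin{equation}\label{dom}
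\sup_{P\in\mathcal Q}P(x)\le\sup_{P\in\mathcal Q}P_J(x_J)\le2\sum_jQ^j_J(x_J).
\end{equation}
Taking $\mathcal Q=\M$ and summing over $x\in A^n$ gives $R_n\le H+\log2$.

\textbf{Step 3: The error of the estimator.} Let $Q\in\M$ and $\Delta=d_W(P_{0,J},Q_J)$. Under either law, the translates of $J$ by multiples of $n+m$ carry independent vectors. Coupling each of them optimally shows that $(n+m)\bar d(P_0,Q)\le\Delta+G+m$. By Kantorovich duality, some $1$-Lipschitz function of $x_J$ has means differing by $\Delta$ under the two laws. Comparing it with the midpoint of these means, we obtain from Lemma \ref{conc} that
\begin{equation}\label{test}
\sum_y\min\{P_{0,J}(y),Q_J(y)\}\le2\exp\{-\Delta^2/(8mn)\}.
\end{equation}
Now let $t>0$ and
\[
\mathcal Q=\Big\{Q\in\M:\ \bar d(Q,P_0)>\frac{G+m}{n}+\sqrt{8m(H+t)/n}\Big\},
\]
which we may assume is non-empty. For $Q\in\mathcal Q$, the right side of \eqref{test} is at most $2e^{-H-t}$. If the sample $x$ leads to $\hat P_n\in\mathcal Q$, then $P_0(x)$ is bounded both by \eqref{dom} and by $P_{0,J}(x_J)$. Therefore
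\[
P_0(\hat P_n\in\mathcal Q)\le2q^G\sum_j\sum_y\min\{P_{0,J}(y),Q^j_J(y)\}\le4e^{-t}.
\]
Take $t=2\log n$ and use \eqref{H}, noting that $(G+m)/n=O(r_n/n)=o(\sqrt{r_n/n})$. The almost sure statement follows from the Borel--Cantelli lemma.
\end{proof}

For comparison, we record what the factorisation \eqref{markov} adds.

\begin{Corollary}\label{cormarkov}
If $P_0$ and $\hat P_n$ in Theorem \ref{main} are also Markov of order $m$, then $\bar d(\hat P_n,P_0)=O(\sqrt{\log n/n})$ almost surely.
\end{Corollary}
\begin{proof}
For these laws $P(x)$ depends on $x$ only through its first $m$ letters and the counts of its subwords of length $m+1$. Steps 2 and 3 apply to this subclass with $G=0$ and $D\le q^m(n+1)^{q^{m+1}}$.
\end{proof}

\begin{Remark}
Theorem \ref{main} has no analogue for infinite alphabets, where the MLE can be inconsistent even for independent observations \citep{B58}.
\end{Remark}

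\section{The lower bound}\label{lower}

\begin{Theorem}\label{sharp}
Let $(q,m)\ne(2,1)$. There is $g_*=g_*(q,m)>0$ such that, if $P_0=U$, then with probability tending to one
\[
g_*\log\lambda\;\frac n{\log n}\ \le\ \Lambda_n\ \le\ (m\log q+o(1))\log\lambda\;\frac n{\log n}.
\]
The same bounds hold for $R_n$ when $n$ is large. Moreover, $g_*\ge m\log q-C_0\log(2m\log q)$ for an absolute constant $C_0$.
\end{Theorem}

\begin{Remark}
Since $\lambda=q-(q-1)\lambda^{-m}$, both constants are asymptotic to $m(\log q)^2$ as $q^m\to\infty$. Maximising over i.i.d.\ laws in the denominator changes $\Lambda_n$ by $O_P(1)$. The theorem therefore also gives the order, under $U$, of the log-likelihood ratio for testing independence against $m$-dependence.
\end{Remark}

The construction rewards each window of the sample of a suitable length $T\asymp\log n$. Each reward is offset on nearby words so that \eqref{mdep} holds exactly. The difficulty is to keep the probability of every word non-negative.

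With Section \ref{example} in mind, we start from independent letters that may be slightly biased. For $|\theta|\le1/(2q)$, let
\[
p_\theta(0)=\frac1q+\theta,\qquad p_\theta(a)=\frac1q-\frac\theta{q-1}\quad(a\ne0).
\]
Call a function $\psi$ on non-empty words \emph{$\theta$-centred} if its average under independent $p_\theta$ letters vanishes whenever it is taken over the first letter, over the last letter, or over any $m$ consecutive letters, the others being fixed. A function on $A^T$ is extended by zero to words of other lengths. For $x\in A^t$ define
\begin{equation}\label{law}
Z(x)=\sum_{\mathcal I}\prod_{I\in\mathcal I}\psi(x_I),\qquad P(x)=Z(x)\prod_{i=1}^tp_\theta(x_i),
\end{equation}
where $\mathcal I$ runs over the families of disjoint intervals in $\{1,\ldots,t\}$, the empty family included. For a given word we write $Z_t=Z(x_1,\ldots,x_t)$ and $x^{(s)}=(x_s,\ldots,x_{s+T-1})$. Also, $a^-=\max\{-a,0\}$.

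\begin{Lemma}\label{glue}
(i) If $\psi$ is $\theta$-centred and $Z\ge0$, then \eqref{law} defines a law in $\M$.

(ii) Suppose that $\psi$ is supported on $A^T$ and
\begin{equation}\label{neg}
N(\psi):=\max_{x\in A^{2T-1}}\sum_{s=1}^T\psi(x^{(s)})^-\le\frac14 .
\end{equation}
Then for every word, $Z_t\ge Z_s/2>0$ whenever $0\le t-s\le T$.
\end{Lemma}
\begin{proof}
(i) Averaging over the first or last letter removes the terms of $Z$ in which that position is covered. Hence $\sum_aP(ax)=\sum_aP(xa)=P(x)$, and $P$ is a stationary law. An interval that meets a block of $m$ consecutive positions either contains the block or has an endpoint in it. Averaging over the block thus removes every term that involves such an interval. The remaining sum factorises, which is \eqref{mdep}.

(ii) Put $\psi_t=\psi(x^{(t-T+1)})$ for $t\ge T$ and $\psi_t=0$ otherwise. Then $Z_t=1$ for $t<T$, and
\begin{equation}\label{rec}
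Z_t=Z_{t-1}+\psi_tZ_{t-T}\qquad(t\ge T).
\end{equation}
Suppose that the assertion holds before time $t$. For $T\le u\le t$ we have $0<Z_{u-T}\le2Z_{u-1}$, so $Z_u\ge(1-2\psi_u^-)Z_{u-1}$. By \eqref{neg}, a product of at most $T$ consecutive factors $1-2\psi_u^-$ is at least $1/2$.
\end{proof}

The induction in (ii) is the one behind the Lov\'asz local lemma; see \cite{SS05}. The next lemma provides the reward for a single window. From here to the end of the proof of Theorem \ref{sharp}, we assume $(q,m)\ne(2,1)$ and put $\kappa=3mq^{-m}$.

\begin{Lemma}\label{kernel}
There are $\gamma,\theta_*>0$, depending only on $q$ and $m$, with the following property. For $T\ge3$ and $|\theta|\le\theta_*$ there is a function $K_\theta:A^T\times A^T\to\mathbb R$, infinitely differentiable in $\theta$, such that $K_\theta(\cdot,w)$ is $\theta$-centred, $K_\theta(w,w)=1$, and
\begin{itemize}
\item[(a)] $|K_\theta(x,w)|\le Ce^{-\gamma\rho(x,w)}$;
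\item[(b)] $|K_\theta(x,w)|\le\kappa$ if $x_i\ne w_i$ for some $1<i<T$;
\item[(c)] for $W$ uniform on $A^T$,
\[
|\E K_\theta(x,W)|\le(C|\theta|)^{T/m},\qquad \E K_\theta(x,W)^2\le C(1+C|\theta|)^T\lambda^{-T}.
\]
\end{itemize}
\end{Lemma}
\begin{proof}
Let $\beta=1/(q-1)$. Put $h(b,b)=1$ and, for $a\ne b$,
\[
h(a,b)=-\frac{p_\theta(b)}{1-p_\theta(b)}=-\beta+O(\theta),
\]
so that $\sum_ap_\theta(a)h(a,b)=0$. Let $c$ be uniform on $\mathcal C_T$, let $S=\{i:c_i\ne0\}$, and define
\[
K_\theta(x,w)=\E\prod_{i\in S}h(x_i,w_i).
\]
The set $S$ contains $1$ and $T$ and meets every block of $m$ consecutive positions. Hence $K_\theta(\cdot,w)$ is $\theta$-centred and $|S|\ge T/m$. Clearly $K_\theta(w,w)=1$.

Choose $\nu$ positions in $\{2,\ldots,T-1\}$ at which $x$ and $w$ differ, with mutual distances at least $m+2$. Condition on the letters of $c$ elsewhere. The chosen letters are then independent. Let $F_j$ be the event that a zero at the $j$th chosen position would complete a run of $m$ zeros. The $j$th letter is uniform on $A\setminus\{0\}$ on $F_j$, and uniform on $A$ otherwise. Its factor in the product has conditional mean $-\beta+O(\theta)$ in the first case, and $q^{-1}-(1-q^{-1})\beta+O(\theta)=O(\theta)$ in the second. Thus
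\begin{equation}\label{forced}
|K_\theta(x,w)|\le(1+C|\theta|)^{\rho(x,w)}\,\E\prod_{j=1}^\nu\big(\beta1_{F_j}+C|\theta|\big).
\end{equation}

Given all the others, a letter of $c$ is zero with probability at most $1/q$. We deduce that a product of any $\ell$ of the variables $\beta1_{F_j}$ has mean at most $(3/4)^\ell$. For $q\ge3$ this holds because $\beta\le1/2$. For $q=2$ we have $m\ge2$, so $F_j$ requires a zero at one of the two neighbouring positions. These pairs of neighbours are disjoint, and each pair is free of zeros with probability at least $1/4$ given all other letters.

The expectation in \eqref{forced} is therefore at most $(3/4+C|\theta|)^\nu$. We can take $\nu\ge(\rho(x,w)-2)/(m+2)$, and (a) follows for small $\theta_*$. Part (a) implies (b) when $\rho(x,w)$ exceeds a constant. For the remaining distances, take $\nu=1$, use
\[
\beta\,{\rm P}(F_1)\le\beta mq^{-(m-1)}\le2mq^{-m},
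\]
and decrease $\theta_*$.

For (c), note that $\E h(a,W_i)=O(\theta)$ and $\E h(a,W_i)^2=\beta+O(\theta)$. The first bound follows from $|S|\ge T/m$. Each possible value $S'$ of $S$ has probability $\beta^{-|S'|}/|\mathcal C_T|$, so
\[
\E K_\theta(x,W)^2\le\frac1{|\mathcal C_T|}\max_S\sum_{S'\subset\{1,\ldots,T\}}\beta^{-|S'|}(\beta+C|\theta|)^{|S\cap S'|}(C|\theta|)^{|S\triangle S'|}.
\]
The sum is a product of $T$ factors, each equal to $1+O(\theta)$.
\end{proof}

Fix $\varepsilon\in(0,1)$, and define $T$, $z$ and $g>0$ by
\begin{equation}\label{par}
T=T_n=\left\lceil\frac{\log n}{(1-\varepsilon)\log\lambda}\right\rceil,\qquad z=\frac{\varepsilon}{512\kappa T},\qquad ge^g=\frac{zT}2=\frac{\varepsilon}{1024\kappa}.
\end{equation}
To a sample $\X$ we attach the $\theta$-centred function
\[
\psi_{\X,\theta}(x)=z\sum_{i=1}^{n-T+1}K_\theta(x,X^{(i)}),\qquad x\in A^T.
\]

\begin{Proposition}\label{fit}
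Let $\theta=\theta(n)\to0$ be deterministic and let $\X$ be drawn from $U$. With probability tending to one, the function $\psi=\psi_{\X,\theta}$ satisfies
\[
N(\psi)\le1/8\qquad\text{and}\qquad\log Z(\X)\ge(g-o(1))\,n/T.
\]
\end{Proposition}
\begin{proof}
Write $K=K_\theta$ and let $n$ be large. Since $n\le\lambda^{(1-\varepsilon)T}$, Lemma \ref{kernel}(c) gives
\begin{equation}\label{small}
n\max_x|\E K(x,W)|+n\max_x\E K(x,W)^2\le\lambda^{-\varepsilon T+o(T)}.
\end{equation}

\textbf{Step 1: Nearby windows are far apart in Hamming distance.} Extend $\X$ to an infinite sequence with law $U$. Revealing letters from left to right shows that $\rho(X^{(i)},X^{(j)})$ is binomial with parameters $T$ and $1-1/q$ whenever $i\ne j$. As $\lambda<q$, we can fix $\eta\in(0,1/2)$ such that this distance is at most $2\eta T$ with probability at most $\lambda^{-T}$. The event
\[
\mathcal E=\big\{\rho(X^{(i)},X^{(j)})>2\eta T\text{ for all }i,j\le n\text{ with }0<|i-j|\le2T\big\}
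\]
then has probability $1-O(nT\lambda^{-T})\to1$.

\textbf{Step 2: The contribution of one part of the sample.} Fix $x\in A^{2T-1}$ and $I\subset\{1,\ldots,T\}$. Divide $\{1,\ldots,n-T+1\}$ into consecutive intervals $B_1,B_2,\ldots$ of length $T$, the last possibly shorter, and put
\[
Y_j=-\sum_{s\in I}\sum_{i\in B_j}K(x^{(s)},X^{(i)}).
\]
We claim that $Y_j\le2\kappa T$ on $\mathcal E$. Call $(s,i)\in I\times B_j$ \emph{close} if $\rho(x^{(s)},X^{(i)})\le\eta T$. By Lemma \ref{kernel}(a), the other pairs contribute $o(1)$ in total. On $\mathcal E$, each $s$ belongs to at most one close pair. Call a close pair \emph{exceptional} if its two words differ, but only in their first or last letters. An exceptional pair contributes at most $C$. Any other close pair contributes either $-1$ or, by Lemma \ref{kernel}(b), at most $\kappa$.

Let $(s,i)$ and $(s+\ell,i')$ be exceptional, with $0<\ell\le\eta T$. The words $X^{(i+\ell)}$ and $X^{(i')}$ differ from $x^{(s+\ell)}$ in at most $\ell+1$ and $2$ places respectively, so $i'=i+\ell$ on $\mathcal E$. The last position of the earlier pair is now an interior position of the later pair, and so carries no mismatch. Likewise the first position of the later pair carries no mismatch. Consequently there cannot be three exceptional pairs with values of $s$ within $\eta T$ of one another, since the middle one would have no mismatch at all. There are thus $O(1)$ exceptional pairs, and $Y_j\le\kappa T+O(1)\le2\kappa T$.

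\textbf{Step 3: Bound for $N(\psi)$.} Let $V_j=\min\{Y_j/(2\kappa T),1\}$. The $V_j$ with even indices are independent, as are those with odd indices. By \eqref{small} and the Cauchy--Schwarz inequality, the sums of $\E V_j$ and of $\E V_j^2$ over either class are at most $\lambda^{-\varepsilon T+o(T)}$. Take $u=\frac12\varepsilon T\log\lambda$. The inequality $e^{uv}\le1+uv+e^uv^2$, valid for $v\le1$, gives $\E\exp(u\sum V_j)\le2$ for either class. Therefore
\[
U\Big(\sum_jV_j>32/\varepsilon\Big)\le4e^{-16u/\varepsilon}=4\lambda^{-8T}\le4q^{-4T}.
\]
There are at most $q^{3T}$ choices of $(x,I)$. By Steps 1 and 2, with probability tending to one $\sum_jY_j\le64\kappa T/\varepsilon$ for all of them. Choosing $I=\{s:\psi(x^{(s)})<0\}$ gives $N(\psi)\le64\kappa Tz/\varepsilon=1/8$.

\textbf{Step 4: The likelihood of the sample.} For $s\le n-T+1$,
\[
\frac{\psi(X^{(s)})}z=1+\sum_{0<|i-s|<T}K(X^{(s)},X^{(i)})+\sum_{|i-s|\ge T}K(X^{(s)},X^{(i)}).
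\]
On $\mathcal E$ the first sum is $o(1)$, uniformly in $s$. Given $X^{(s)}$, the windows in the second sum are uniform, and any two of them are independent unless they overlap. By \eqref{small}, that sum has second moment at most $\lambda^{-\varepsilon T+o(T)}$. Apply \eqref{rec} to the word $\X$, and call $t\le n$ \emph{bad} if $\psi_t<z/2$. Markov's inequality shows that, with probability tending to one, at most $n/T^4$ times are bad.

Divide $\{1,\ldots,n\}$ into stretches of length $T^2$, the last possibly shorter, and put $\mu=1+g/T$. On a complete stretch $\{a+1,\ldots,a+T^2\}$ without bad times, $Z_t$ increases and
\[
Z_{a+j}\ge\mu^{j-T}Z_a\qquad(0\le j\le T^2).
\]
For $j\le T$ this follows from monotonicity. For $j>T$ it follows by induction from \eqref{rec}, because $\mu^{T-1}(\mu-1)\le ge^g/T=z/2$. Over each of the other $O(n/T^4)$ stretches, $Z_t$ falls by a factor of at most $2^T$, by Lemma \ref{glue}(ii). Hence
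\[
\log Z(\X)\ge\Big(\frac n{T^2}-O\Big(\frac n{T^4}\Big)\Big)(T^2-T)\log\mu-O\Big(\frac n{T^3}\Big)=(g-o(1))\frac nT.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
The upper bounds follow from Theorem \ref{main} and $P_0(\Lambda_n>R_n+\log n)\le1/n$. For the lower bounds take $\theta=0$ and $\varepsilon=1/(2m\log q)<1/2$. By Proposition \ref{fit} and Lemma \ref{glue}, with probability tending to one \eqref{law} is a member of $\M$, and
\[
\Lambda_n\ge\log Z(\X)\ge\big((1-\varepsilon)g-o(1)\big)\log\lambda\;\frac n{\log n}.
\]
The same bound holds for $R_n=\log\E e^{\Lambda_n}$. Put $g_*=(1-2\varepsilon)g>0$. Since $ge^g=q^m/(6144\,m^2\log q)$, we have
\[
m\log q-O(\log(2m\log q))\le g\le m\log q
\]
with an absolute implied constant. In particular $g_*\ge g-1$, which gives the last assertion.
\end{proof}

In the remaining case Theorem \ref{main} excludes the order $n/\log n$. The regret is nevertheless much larger than the order $\log n$ of a Markov model.

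\begin{Theorem}\label{binary}
For $(q,m)=(2,1)$ there is $c>0$ such that, for large $n$,
\[
cn^{1/3}\le R_n\le(1+o(1))\pi\sqrt{2n/3}.
\]
\end{Theorem}
\begin{proof}
Only the lower bound remains. Let $1\le L\le n/4$ and $b=(b_k)_{L<k\le2L}\in\mathbb R^L$, with $b_k=0$ for other $k$. Put
\[
\|b\|_*=\sup_{|\zeta|=1}\Big|\sum_kb_k\zeta^k\Big|,\qquad\mathcal B=\{b:\|b\|_*\le1/(12L)\}.
\]
Write $\chi_i=(-1)^{x_i}$ and $\sigma_t=\chi_1\cdots\chi_t$. The function defined by $\psi(x)=b_k\chi_1\cdots\chi_k$ for $x\in A^k$ is $0$-centred.

For $b\in\mathcal B$ we show by induction on $t$ that $Z_t/Z_s\in[1/2,3/2]$ whenever $0<t-s\le2L$. Indeed,
\[
Z_t-Z_s=\sum_{u=s+1}^t\sum_v\sigma_ub_{u-v}\sigma_vZ_v,
\]
where $v\ge0$ and $s-2L<v<t$. For these $v$, the induction hypothesis gives $0<Z_v\le2Z_s$. Convolution with $b$ has norm $\|b\|_*$ on $\ell^2$, so
\[
|Z_t-Z_s|\le\|b\|_*\sqrt{2L}\sqrt{4L}\cdot2Z_s\le Z_s/2.
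\]
By Lemma \ref{glue}(i), each $b\in\mathcal B$ thus defines a law $P^b\in\M$.

For $L<k\le2L$, let $\xi_i=\chi_{i+1}\cdots\chi_{i+k}$. From \eqref{law}, $\E\xi_i=b_k$ and $\E\xi_i\xi_{i+j}=b_j^2$ for $0<j<k$. For $j>k$ the variables $\xi_i$ and $\xi_{i+j}$ are independent. As $\sum_jb_j^2\le\|b\|_*^2$, the average $\tilde b_k$ of $\xi_0,\ldots,\xi_{n-2L}$ has variance at most $8/n$. Hence the Euclidean distance from $\tilde b$ to $b$ is at most $4\sqrt{L/n}$ with $P^b$-probability at least $1/2$.

Take a maximal set of points of $\mathcal B$ with mutual distances exceeding $8\sqrt{L/n}$, and let $M$ be its size. The corresponding events are disjoint, so $e^{R_n}\ge M/2$. Balls of radius $8\sqrt{L/n}$ about these points cover $\mathcal B$, so $M\ge{\rm vol}(\mathcal B)(\sqrt n/C)^L$.

It remains to bound the volume. By Bernstein's inequality for polynomials, $\|b\|_*$ is at most twice the maximum of $|\sum_kb_k\zeta^k|$ over the roots of $\zeta^{16L}=1$. Thus $b\in\mathcal B$ if the real and imaginary parts of these values are all at most $1/(36L)$ in absolute value. The map from $b$ to these $32L$ numbers multiplies lengths by $4\sqrt L$. By \cite{V79}, a section of a cube $[-a,a]^N$ by an $L$-dimensional linear subspace has volume at least $(2a)^L$. It follows that ${\rm vol}(\mathcal B)\ge(72L^{3/2})^{-L}$. Taking $L$ to be the integer part of a small multiple of $n^{1/3}$ gives $M\ge2^L$.
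\end{proof}

\section{Example: a smooth model for a proportion}\label{example}

We now show that the logarithmic error in Theorem \ref{main} occurs for a scalar parameter, at a fixed true value.

\begin{Corollary}\label{slow}
Let $(q,m)\ne(2,1)$ and $\Theta=[-1/(2q),1/(2q)]$. There is a model $\{P_\theta:\theta\in\Theta\}\subset\M$ with the following properties.
\begin{itemize}
\item[(i)] $P_\theta(X_1=0)=1/q+\theta$ and $P_0=U$.
\item[(ii)] For every word $x$, the function $\theta\mapsto P_\theta(x)$ is positive and infinitely differentiable, and it equals $\prod_ip_\theta(x_i)$ in a neighbourhood of $0$.
\item[(iii)] There are $0<a_1<a_2$ such that, with $P_0$-probability tending to one, every MLE satisfies
\[
a_1(\log n)^{-1/2}\le\hat\theta_n\le a_2(\log n)^{-1/2}.
\]
\end{itemize}
\end{Corollary}

\begin{Remark}
By (ii), the third derivative of the log-likelihood is bounded for each $n$, as in assumption (A.D.1) of \cite{A17}. The Fisher information at the true value is $ni$, with $i=q^2/(q-1)$, and the frequency of zeros gives an estimator with error of order $n^{-1/2}$. Nevertheless, the Wasserstein distance between the law of $\sqrt{ni}\,\hat\theta_n$ and ${\rm N}(0,1)$ has order $\sqrt{n/\log n}$. By Corollary \ref{cormarkov}, the behaviour in (iii) is impossible under \eqref{markov}.
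\end{Remark}

\begin{proof}
Take $\varepsilon=1/2$ in \eqref{par}, and put $\theta_T=a/\sqrt T$ for a small constant $a>0$ to be chosen. For each sufficiently large $T$, let $\mathcal Y_T$ be the set of words $y$, of any length $n$ with $T_n=T$, for which $\psi=\psi_{y,\theta_T}$ satisfies
\[
N(\psi)\le1/8,\qquad\log Z(y)\ge3gn/(4T).
\]
This set is finite, and $U(\X\in\mathcal Y_{T_n})\to1$ by Proposition \ref{fit}. By continuity there are disjoint non-degenerate closed intervals $I_y\subset(\theta_T,\theta_{T-1})$, $y\in\mathcal Y_T$, such that for $\theta\in I_y$ the function $\psi=\psi_{y,\theta}$ satisfies $N(\psi)\le1/4$ and $\log Z(y)\ge gn/(2T)$.

Choose infinitely differentiable functions $\phi_y:\Theta\to[0,1]$, supported in the interior of $I_y$ and attaining the value $1$. For $\theta\in I_y$, define $P_\theta$ by \eqref{law} with $\psi=\phi_y(\theta)\psi_{y,\theta}$. For all other $\theta$ take $\psi=0$. By Lemma \ref{glue}, these laws belong to $\M$ and give positive probability to every word. A word of length $t$ is affected only by the finitely many $y\in\mathcal Y_T$ with $T\le t$, whose intervals lie above $\theta_t$. This proves (i) and (ii).

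Write $Z^\theta$ for the function $Z$ of $P_\theta$, and
\[
l(\theta)=\log\frac{P_\theta(\X)}{U(\X)}=l_0(\theta)+\log Z^\theta(\X),\qquad l_0(\theta)=\sum_{i=1}^n\log\big(q\,p_\theta(X_i)\big).
\]
Let $T=T_n$. The function $l_0$ is a binomial log-likelihood ratio. Hence $\sup_\Theta l_0=O_P(1)$ and, by Taylor's theorem, $l_0\ge-Ca^2n/T$ on $[0,2\theta_T]$ with probability tending to one. Fix $a$ with $Ca^2\le g/4$. Evaluating $l$ at a point where $\phi_{\X}=1$, we obtain with probability tending to one
\[
\max_\Theta l\ge\frac{gn}{4T},\qquad\text{and hence}\qquad\log Z^{\hat\theta_n}(\X)\ge\frac{gn}{8T}.
\]
In particular, $\hat\theta_n\in I_y$ for some $T'$ and some $y\in\mathcal Y_{T'}$.

For $\theta$ in this interval, any $T'-1$ consecutive letters are independent with law $p_\theta$. Deleting $m$ letters after every $T'-1$ retained letters therefore leaves independent letters, and removes at most $mn/T'$ of the first $n$. Since $p_\theta\ge1/(2q)$, it follows that $Z^\theta(x)\le(2q)^{mn/T'}$ for all $x\in A^n$. Thus $T'\le8m\log(2q)\,T/g$, and
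\[
\hat\theta_n>\theta_{T'}\ge a_1(\log n)^{-1/2}.
\]
The upper bound follows from Theorem \ref{main}, because $|\hat\theta_n|\le\bar d(P_{\hat\theta_n},P_0)$.
\end{proof}

\noindent\textbf{\textit{Remarks}} Three questions are not settled here. For fixed $(q,m)\ne(2,1)$, we do not know whether $R_n\log n/n$ converges to $m\log q\log\lambda$. For binary $1$-dependent sequences, the exponent of $R_n$ is located only between $1/3$ and $1/2$, and the error bound $n^{-1/4}$ need not be sharp. Finally, Corollary \ref{slow} concerns the worst model inside $\M$. It remains open whether the MLE over the whole of $\M$ estimates the marginal distribution at the usual rate and with a normal limit.

\end{document}
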